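# When Does Dynamic Importance Weighting Optimize the Test Risk? A Sharp Learning-Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Dynamic importance weighting* (DIW) handles *joint distribution shift* by reweighting the training data until their loss values are distributed like those of validation data. This equates the weighted risk with the test risk at the current model, but it does not equate their gradients. It has therefore been unclear whether DIW or its warm-started successor, *accelerated DIW* (ADIW), optimizes the test risk at all. In this paper, we answer this question for smooth nonconvex models and arbitrary shifts with bounded density ratio. DIW can fail under every learning-rate schedule. ADIW with per-example weights can succeed, because mini-batch noise exposes every error in the weighted gradient and the warm start retains the corrections. For regular schedules with model learning rate $\alpha_t$ and weight learning rate $\eta_t$, we prove that it finds stationary points of the *test* risk on all problems if and only if $\sum_t\alpha_t\min\{\alpha_t,\eta_t\}=\infty$. In particular, Robbins–Monro schedules fail. The threshold is the same for the maximum mean discrepancy, Kullback–Leibler divergence, squared distance, and Wasserstein-1 distance. With constant steps and exact weight gradients, the best worst-case rate is $\tilde\Theta(T^{-1/4})$ in every dimension. Matching loss increments improves it to $\tilde O(T^{-1/2})$.

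## I. Introduction

*Distribution shift* separates the risk on which a model is trained from the risk by which it is judged. Under *joint distribution shift*, nothing is assumed about which part of the distribution changes. *Importance weighting* (IW) [3] treats this case through *weight estimation* (WE) and *weighted classification* (WC). *Dynamic IW* (DIW) [2] interleaves the two and, in its default form, runs WE on scalar loss values. Fang et al. [1] recently introduced *accelerated DIW* (ADIW), which replaces the exact WE solver by a warm-started step of *projected gradient descent* (PGD). Both methods perform well, but two gaps remain.

**Gap in the Guarantees.** The justification of DIW in [2] requires an invertible transformation of the data, which the loss is not. The theorem of [1] gives stationarity of the *weighted training* objective, a property that uniform weights also have. Its assumption (W2) moreover bounds each weight update in $\ell_1$ norm by the squared length of the model update. With bounded gradients, the average weight then moves by only $O(1/n_{\rm tr})$ during the entire run. Neither result controls the test risk of the loss-value method.

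**Gap in the Information.** Loss matching makes two functions agree at one point, whereas descent requires their gradients to agree. The algorithm never differentiates the validation loss and never deliberately perturbs the model. It is not evident where information about the test gradient could come from.

We show that it comes from the noise of *stochastic gradient descent* (SGD). Wrong weights can bias the gradient only in directions along which per-example gradients are large. Near a stationary point of the weighted risk, SGD fluctuates along those very directions. Any remaining bias therefore produces a visible loss mismatch. The warm start bounds the *total* squared mismatch over the run, so the bias cannot persist if enough noise is injected. Thus the warm start, which was introduced to save time, changes what the algorithm learns.

To our knowledge, the following are the first test-risk guarantees for loss-value DIW methods under general joint shift.

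- **Threshold.** We give a necessary and sufficient condition on the learning rates, common to four divergences (Theorem III.1).
- **Rate.** We prove matching dimension-free upper and lower bounds, and extend the upper bound to reused finite samples (Theorem III.2 and Corollary III.3).
- **Separation.** Removing either the per-example memory or the mini-batch noise destroys the guarantee (Proposition III.4).
- **Algorithmic.** Matching loss increments recovers the usual SGD rate (Theorem III.5).

Section II fixes the setting, Section III states the results, and Section IV treats the four divergences. Section V explains the threshold on a solvable example. Related work, assumptions, and proofs appear in the appendices.

## II. Background

### A. Problem Setting

Let $z=(\boldsymbol x,y)$ be a labeled example and $\ell_\theta(z)$ the loss of a model with parameters $\theta\in\mathbb R^d$. Training data follow $p_{\rm tr}$ and validation data follow $p_{\rm te}$. The target is the test risk
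$$R(\theta)=\mathbb E_{\rm te}[\ell_\theta(z)].$$
Since $R$ may be nonconvex, we measure progress by $|\nabla R(\theta)|^2$, where $|\cdot|$ is the Euclidean norm. For functions of $z$, we write $\langle u,v\rangle=\mathbb E_{\rm tr}[uv]$ and $\|u\|^2=\langle u,u\rangle$.

### B. Importance Weighting

A weight function $w$ defines the weighted risk $R_w(\theta)=\langle w,\ell_\theta\rangle$. The density ratio $w^*=p_{\rm te}/p_{\rm tr}$ satisfies $R_{w^*}=R$. Weights are kept in the convex set
$$Q=\{w:\ \rho\le w\le B,\ |\mathbb E_{\rm tr}[w]-1|\le\epsilon\},$$
where $0<\rho<1<B$ and $0\le\epsilon\le\infty$. Ratios that vanish somewhere are treated at the end of Section III-C.

### C. Dynamic Importance Weighting

DIW applies a transformation $\pi$ to the data and minimizes a divergence between the laws of $\pi$ under $w\cdot p_{\rm tr}$ and under $p_{\rm te}$. The *loss-value transformation* is $\pi=\ell_\theta$. DIW recomputes the weights at each iteration. The parametric variants of ADIW store a function that maps losses to weights, while the nonparametric variants store one weight per example. Below, "ADIW" refers to the per-example form.

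## III. Test-Risk Analysis of ADIW

### A. A Unified Condition on Weight Estimation

A *WE rule* maps $w\in Q$ and a $[0,1]$-valued transformation $\pi$ to a direction $h\in L^2(p_{\rm tr})$, typically the gradient of a divergence. We call the rule *admissible* if the following hold.

- **(D1)** $h$ is a function of $\pi$.
- **(D2)** $\|h\|^2\le D^2:=\langle h,w-w^*\rangle$. We call $D\ge0$ the *mismatch*.
- **(D3)** For each $\delta\in(0,\frac12]$ there are $\kappa_\delta\ge1$ and an odd $C^1$ function $\psi$, both independent of the problem, such that $|\psi'-1|\le\delta$ on $[-1,1]$ and
$$|\langle w-w^*,\psi(\pi-r)\rangle|\le\kappa_\delta D\qquad\text{for all }r\in[0,1].$$

Condition (D3) says that a small mismatch nearly equates the means of $\pi$. Section IV verifies all three conditions, with $\kappa_\delta=O(\log(1/\delta))$ for Gaussian kernel mean matching and $\kappa_\delta=O(1)$ for the other divergences.

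### B. The ADIW Recursion

We study the simultaneous recursion used in the convergence analysis of [1], with one PGD step per iteration as in its experiments. Starting from a fixed $\theta_0$ and $w_0\equiv1$,
$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\alpha_tg_t,\qquad g_t=\frac1m\sum_{i=1}^m w_t(z_{t,i})\nabla\ell_{\theta_t}(z_{t,i}),\\
w_{t+1}&=\Pi_Q(w_t-\eta_t\tilde h_t).
\end{aligned}\tag{1}
$$
Here the $z_{t,i}$ are independent draws from $p_{\rm tr}$, and $\Pi_Q$ is the $L^2(p_{\rm tr})$ projection. The direction $\tilde h_t$ is an unbiased estimate, with variance at most $\sigma^2$, of the direction $h_t$ given by the rule at $(w_t,\ell_{\theta_t})$. The case $\sigma=0$ means exact WE gradients. The step sizes $\alpha_t,\eta_t\in(0,1]$ are deterministic and nonincreasing.

### C. Convergence Analysis

Fix an admissible rule. A *problem* is any instance satisfying the assumptions in Appendix B: the loss is bounded, Lipschitz, and smooth, and $w^*\in Q$. Constants $C,c>0$ depend only on $\rho$, $B$, $m$, and the rule. Define
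$$\lambda_t=\alpha_t\min\{\alpha_t,\eta_t\},\qquad\Lambda_T=\sum_{t<T}\lambda_t.$$

**Theorem III.1 (Sharp threshold).** *Suppose that $\alpha_t\to0$ and $\sigma\eta_t/\alpha_t\to0$.*

*(a) If $\sum_t\lambda_t=\infty$, then, uniformly over all problems in all dimensions,*
$$\frac1{\Lambda_T}\sum_{t<T}\lambda_t\,\mathbb E|\nabla R(\theta_t)|^2\longrightarrow0.$$

*(b) If $\sum_t\lambda_t<\infty$ and $\eta_t/\alpha_t$ is monotone, then there is a problem with $d=1$ and exact WE gradients on which*
$$\inf_t\mathbb E|\nabla R(\theta_t)|^2>0.$$

Part (a) assumes nothing about the covariance of the SGD noise, which may be singular. In part (b), all weighted risks are strongly convex on an interval containing the whole trajectory, so the failure is not caused by local minima.

For constant $\eta$ and $\sigma=0$, the criterion is $\sum_t\alpha_t^2=\infty$. This is the negation of the square-summability condition of Robbins and Monro [7]. For $\alpha_t\propto(t+1)^{-p}$ and $\eta_t\propto(t+1)^{-q}$, with $p>0$ and with $q>p$ when $\sigma>0$, the criterion is $p+\max\{p,q\}\le1$.

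**Theorem III.2 (Worst-case rate).** *Let $\alpha_t\equiv\alpha$, $\eta_t\equiv\eta$, and $\kappa=\kappa_{\alpha/2}$. Write $\mathrm{Err}_T=\frac1T\sum_{t<T}\mathbb E|\nabla R(\theta_t)|^2$. On every problem,*
$$\mathrm{Err}_T\le C\Big(\alpha+\frac\kappa\alpha\sqrt{\frac1{\eta T}+\eta\sigma^2}\Big).\tag{2}$$
*Conversely, for every $\alpha,\eta,T$, there is a problem with exact WE gradients on which*
$$\mathrm{Err}_T\ge c\min\Big\{1,\ \alpha+\frac1{\alpha\sqrt T}\Big\}.\tag{3}$$

For $\sigma=0$ and $\eta=1$, the bounds agree up to the factor $\kappa$. The best constant learning rate is thus about $T^{-1/4}$, and the resulting error is $\tilde\Theta(T^{-1/4})$ for the rules of Section IV. The choice $\alpha\propto T^{-1/2}$ in the theorem of [1] leaves a constant worst-case test gradient. For $\sigma>0$, taking $\eta=T^{-1/2}$ and $\alpha=T^{-1/8}$ gives $\tilde O(T^{-1/8})$.

**Corollary III.3 (Reused finite samples).** *Run (1) with the rule of Section IV-A or IV-D on the empirical distributions of $n_{\rm tr}$ training and $n_{\rm v}$ validation examples. Let $n=\min\{n_{\rm tr},n_{\rm v}\}$. Then the population test risk satisfies*
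$$\mathrm{Err}_T\le C\Big(\alpha+\frac\kappa\alpha\sqrt{\frac1{\eta T}+\eta\sigma^2+\frac{d\log(2Tn)}n}\Big).$$

Both the memory and the noise are needed. Call a weighting scheme *loss-based* if its weights depend on the current mini-batch only through the current loss values. They may depend arbitrarily on the past and on $p_{\rm te}$. DIW and the parametric variants ADIW-KL and ADIW-LS of [1] have this form under the loss-value transformation.

**Proposition III.4 (Memory and noise).** *There is a single problem on which $\inf_t\mathbb E|\nabla R(\theta_t)|^2\ge c$, for every step-size schedule, for both of the following methods:*

*(a) SGD with any loss-based weights that lie in $[0,B]$ and have mini-batch mean at least $\rho$;*

*(b) recursion (1) with $\tilde h_t=h_t$ and with $g_t$ replaced by $\nabla R_{w_t}(\theta_t)$.*

*Vanishing ratios.* Under label noise, $w^*$ may be zero on mislabeled examples. In that case, set the lower limit in $Q$ to $0$. When forming $g_t$, replace each weight $w<\rho$ by $\pm\rho$ with probabilities $(1\pm w/\rho)/2$, which preserves its mean. All upper bounds in this paper remain valid for this version, with the rules of Sections IV-A, IV-C, and IV-D.

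### D. Acceleration by Loss Increments

The factor $1/\alpha$ in (2) arises because the useful signal is the small change in the loss from one step to the next. It can be removed by performing WE after the model step, on the transformation
$$\pi_t=\frac12+\frac{\ell_{\theta_{t+1}}-\ell_{\theta_t}}{2B\alpha}\in[0,1].\tag{4}$$
This still requires only forward passes on validation data.

**Theorem III.5 (Loss increments).** *Use constant steps and the transformation (4), with Assumption B.3 holding conditionally on $g_t$ as well. Then*
$$\mathrm{Err}_T\le C\Big(\frac1{\alpha T}+\alpha+\kappa\sqrt{\frac1{\eta T}+\eta\sigma^2}\Big).$$

For $\sigma=0$, $\eta=1$, and $\alpha=T^{-1/2}$, this is $\tilde O(T^{-1/2})$, the standard rate of SGD run directly on the test distribution [8].

The upper bounds are proved in Appendix C and the negative results in Appendix D.

## IV. Instantiations of Classic IW Methods

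We now verify admissibility for the per-example forms of the four divergences in [1]. Write $\bar w=\mathbb E_{\rm tr}[w\mid\pi]$ and $\bar e=\bar w-\bar w^*$.

### A. Maximum Mean Discrepancy

Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space of $k(r,r')=e^{-(r-r')^2/2\varsigma^2}$. Kernel mean matching [4] minimizes $\frac12D^2$, where
$$D=\sup_{f\in\mathcal F}\big\{\mathbb E_{\rm tr}[wf(\pi)]-\mathbb E_{\rm te}[f(\pi)]\big\}.\tag{5}$$
The gradient is $h=Df^*(\pi)$ for a maximizer $f^*$. Since $|f^*|\le1$, conditions (D1) and (D2) hold.

For (D3), put $\xi=r^2/2\varsigma^2$ and $\psi(r)=re^{-\xi}\sum_{j\le N}\xi^j/j!$. The functions $\phi_j(r)=(r/\varsigma)^je^{-\xi}/\sqrt{j!}$ satisfy $k(r,r')=\sum_j\phi_j(r)\phi_j(r')$, and
$$\psi=\varsigma\sum_{j\le N}\frac{\sqrt{(2j+1)!}}{2^jj!}\,\phi_{2j+1}.$$
Hence $\psi$ and its translates have squared norm at most $\varsigma^2\sum_{j\le N}(2j+1)=\varsigma^2(N+1)^2$. Differentiation gives $|\psi'-1|\le3\xi^{N+1}/N!$. Taking $N=O(\log(1/\delta))$ proves (D3) with $\kappa_\delta=O(\log(1/\delta))$.

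### B. Kullback–Leibler Divergence

For the criterion of [5], use the generalized divergence $\rho\,\mathbb E_{\rm tr}[\bar w^*\log(\bar w^*/\bar w)-\bar w^*+\bar w]$. Its gradient is $h=\rho\bar e/\bar w$. Since $\rho\le\bar w\le B$,
$$\|h\|^2\le\rho\,\mathbb E_{\rm tr}[\bar e^2/\bar w]=D^2,\qquad\|\bar e\|^2\le(B/\rho)D^2.$$
Thus (D3) holds with $\psi(r)=r$ and $\kappa_\delta=\sqrt{B/\rho}$.

### C. Squared Distance

The least-squares criterion [6] is $\frac12\|\bar e\|^2$. Here $h=\bar e$ and $D=\|\bar e\|$, so $\psi(r)=r$ and $\kappa_\delta=1$ suffice.

### D. Wasserstein-1 Distance

Use (5) with $\mathcal F$ the class of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. For weights of mean one, $D$ is the Wasserstein-1 distance. The subgradient $h=Df^*(\pi)$ of $\frac12D^2$ is admissible, with $\psi(r)=r$ and $\kappa_\delta=1$.

## V. A Solvable Example

Let $z$ be uniform on the circle under $p_{\rm tr}$, and take
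$$\ell_\theta(z)=q(\theta)+a\cos(z-\theta),\qquad w^*(z)=1-\chi\sin z,$$
with $\chi>0$ small and $\theta_0=0$. This describes a planar linear classifier with a linear loss and regularizer $q$, where $z$ is the angle of $y\boldsymbol x$ and the training labels are pure noise.

The reflection $z\mapsto2\theta-z$ preserves the loss and reverses the data-dependent part of the gradient. Loss-based weights therefore give an expected gradient proportional to $q'(\theta)$, whatever the test distribution is.

Now run ADIW with the exact squared-distance rule and $\eta=1$. Each WE step removes the part of $w_t-w^*$ that is even about $\theta_t$, and the constraints stay inactive. By induction,
$$w_{t+1}-w^*=\chi\Big[\prod_{j=1}^t\cos(\theta_j-\theta_{j-1})\Big]\sin(z-\theta_t).$$
For steps of length at most one, the error tends to zero exactly when $\sum_j(\theta_j-\theta_{j-1})^2=\infty$. A slowly moving model rotates the error while keeping it invisible in the loss. Only the *quadratic variation* of the trajectory shrinks it.

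## VI. Conclusions

We determined when loss matching leads to stationary points of the test risk under joint distribution shift. The outcome is governed by per-example memory and accumulated SGD noise. The choice among the four divergences affects neither the threshold nor the exponent of the rate.

Our results concern recursion (1). They do not cover Adam, or the biased WE gradient that results from keeping the diagonal of a mini-batch kernel matrix. The lower bounds use a continuous training distribution, and we do not claim that the rate for $\sigma>0$ is tight. Corollary III.3 establishes consistency, but not an advantage over differentiating the validation loss directly. Identifying the shifts for which a very small validation set suffices is a natural next step.

## Appendix A. Discussion of Related Approaches

**Importance Weighting.** The closest works are [1] and [2]. The consistency results of [9] concern objectives built from the true ratio, rather than the weights produced by loss matching.

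**Learning to Reweight.** The methods of [10]–[12] obtain weights from validation *gradients*, so the information gap does not arise for them.

**Zeroth-Order Optimization.** Standard methods perturb the model deliberately and pay a factor that grows with $d$ [8]. Auxiliary gradients can be used to guide the perturbations [13]. Recursion (1) uses no perturbation and forms no finite differences.

**Online Learning and Adaptive Control.** Inequality (7) below is the classical potential argument for online least squares [14]. The same idea is used to learn a distribution from adaptive queries in [15] and [16]. Insufficient excitation is a known cause of incomplete learning in control [17], and process optimization has long distinguished matching values from matching gradients [18]. The product in Section V is the familiar formula for projections onto slowly rotating lines, which underlies the quantum Zeno effect. The new ingredients here are the self-excitation bound of Lemma C.1 and the moving-comparator argument of Lemma D.1.

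## Appendix B. Assumptions

We write $\mathbb E_t$ for expectation given the history before iteration $t$.

**Assumption B.1 (Smooth bounded loss).** For every $z$ and $\theta$, we have $\ell_\theta(z)\in[0,1]$ and $|\nabla\ell_\theta(z)|\le1$, and $\theta\mapsto\nabla\ell_\theta(z)$ is 1-Lipschitz.

Other finite bounds reduce to these by rescaling $\ell$ and $\theta$.

**Assumption B.2 (Feasible ratio).** $w^*\in Q$.

**Assumption B.3 (WE gradient generator).** $\mathbb E_t\tilde h_t=h_t$ and $\mathbb E_t\|\tilde h_t-h_t\|^2\le\sigma^2$.

The estimate $\tilde h_t$ may be correlated with $g_t$. For kernel mean matching, a validation mini-batch $\{z^{\rm v}_i\}$ gives the generator
$$\tilde h_t=\frac1m\sum_i\big[w_t(z_{t,i})\,k(\ell_{\theta_t}(z_{t,i}),\ell_{\theta_t})-k(\ell_{\theta_t}(z_i^{\rm v}),\ell_{\theta_t})\big],$$
for which $\sigma\le B+1$.

## Appendix C. Proofs of the Upper Bounds

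To cover finite samples, we work under a weaker hypothesis. Suppose there are $u\in Q$, $\zeta\ge0$, and history-dependent numbers $D_t\ge0$ with
$$
\begin{gathered}
\|h_t\|\le D_t,\qquad\langle h_t,w_t-u\rangle\ge D_t^2-\zeta D_t,\\
|\langle w_t-u,\psi(\ell_{\theta_t})\rangle|\le\kappa_\delta(D_t+\zeta).
\end{gathered}\tag{6}
$$
Admissibility gives (6) with $u=w^*$ and $\zeta=0$. We also allow each weight in $g_t$ to be replaced by an independent random multiplier that has the same mean and has absolute value in $[\rho,B]$. The lower limit in $Q$ is not otherwise used, so this covers vanishing ratios.

Define the weighted gradient, its bias, and the mismatch cost by
$$G_t=\nabla R_{w_t}(\theta_t),\qquad b_t=G_t-\nabla R_u(\theta_t),\qquad\mathcal E_t=\eta_t\mathbb ED_t^2+\eta_t\zeta^2+\eta_t^2\sigma^2.$$
Each of $|g_t|$, $|G_t|$, $|b_t|$, and $\|w_t-u\|$ is at most $B$. Also,
$$|\nabla R_w(\theta)-\nabla R_{w'}(\theta')|\le\|w-w'\|+B|\theta-\theta'|.$$

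*a) Bounding the total mismatch.* The projection is nonexpansive and $\eta_t\le1$, so
$$
\begin{aligned}
\mathbb E_t\|w_{t+1}-u\|^2&\le\|w_t-u\|^2-2\eta_t(D_t^2-\zeta D_t)+\eta_t^2(D_t^2+\sigma^2)\\
&\le\|w_t-u\|^2-\tfrac12\eta_tD_t^2+2\eta_t\zeta^2+\eta_t^2\sigma^2.
\end{aligned}
$$
Summing gives
$$S_T:=\sum_{t<T}\mathcal E_t\le2B^2+5\sum_{t<T}(\eta_t\zeta^2+\eta_t^2\sigma^2).\tag{7}$$

*b) Bounding the weighted gradient.* Let $F_t=\mathbb ER_{w_t}(\theta_t)\in[0,B]$. Changing the weights raises the weighted risk by at most $\|w_{t+1}-w_t\|$, whose mean is at most $\sqrt{\mathcal E_t}$. Together with smoothness, this yields
$$\alpha_t\mathbb E|G_t|^2\le F_t-F_{t+1}+C\alpha_t^2+\sqrt{\mathcal E_t}.\tag{8}$$

*c) Bounding the bias.*

**Lemma C.1 (Self-excitation).** *Let $k\ge1$ and $\tau=k\alpha_t$. Suppose that $\tau\le1/(2B)$, $k\eta_t\le1$, $\alpha_{t+k}\ge\alpha_t/2$, and $\eta_{t+k}\ge\eta_t/2$. Then*
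$$\mathbb E|b_t|^2\le C\bigg(\mathbb E|G_t|^2+\tau+\delta+\frac{\kappa_\delta}{\alpha_t\sqrt k}\Big[\frac{\mathcal E_{t+k}}{\eta_t}+\sum_{j=t}^{t+k-1}\mathcal E_j\Big]^{1/2}\bigg).$$

*Proof.* For a scalar, vector, or function $X$, let $[X]$ be the root mean square of its norm under $\mathbb E_t$. Put
$$b=b_t,\qquad s=t+k,\qquad v=\alpha_t\sqrt k\le1,\qquad\Omega=\max_{t\le j\le s}[w_j-w_t].$$
Unmarked sums run over $t\le j<s$.

*Step 1: movement of the weights.* Since $w_t\in Q$, nonexpansiveness and Assumption B.3 give
$$[w_{j+1}-w_t]^2\le([w_j-w_t]+\eta_j[D_j])^2+\eta_j^2\sigma^2.$$
By induction, $\Omega\le\sum\eta_j[D_j]+(\sum\eta_j^2\sigma^2)^{1/2}$. Since $\sum\eta_j\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Omega^2\le2\sum\mathcal E_j.\tag{9}$$

*Step 2: comparison with a noiseless path.* Let $\bar\theta_t=\theta_t$ and $\bar\theta_{j+1}=\bar\theta_j-\alpha_j\nabla R_{w_t}(\bar\theta_j)$. This path is determined at time $t$. We have $\theta_i-\bar\theta_i=-M_i-N_i$, where
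$$M_i=\sum_{j=t}^{i-1}\alpha_j(g_j-G_j),\qquad N_i=\sum_{j=t}^{i-1}\alpha_j\big(G_j-\nabla R_{w_t}(\bar\theta_j)\big).$$
Let $A=\max_{t\le i\le s}[\theta_i-\bar\theta_i]$. Orthogonality of martingale increments gives $[M_i]\le Bv$, and the Lipschitz bound gives $[N_i]\le\tau(\Omega+BA)$. Since $B\tau\le\frac12$,
$$A\le C(v+\Omega),\qquad[N_s]\le C\tau(v+\Omega).$$

*Step 3: the mismatch controls the fluctuation along $b$.* Let $X(\theta)=\langle w_t-u,\psi(\ell_\theta)\rangle$. Both paths stay in the ball of radius $B\tau$ about $\theta_t$. On this ball, $|\nabla X-b|\le B(\delta+B\tau)$. Therefore
$$X(\theta_s)=X(\bar\theta_s)-b^\top M_s+Y,\qquad[Y]\le C(\delta+\tau)(v+\Omega).$$
Under $\mathbb E_t$, the term $X(\bar\theta_s)$ is constant and $M_s$ is centered. Hence $[b^\top M_s]\le[X(\theta_s)]+[Y]$. By (6) and $|\psi|\le2$, we have $|X(\theta_s)|\le\kappa_\delta(D_s+\zeta)+2\|w_s-w_t\|$. Thus
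$$[b^\top M_s]\le\kappa_\delta([D_s]+\zeta)+C\Omega+C(\delta+\tau)v.\tag{10}$$

*Step 4: a bias forces a fluctuation along $b$.* Let $\varphi_j=b^\top\nabla\ell_{\theta_j}$. The key inequality is
$$|b|^2=\langle w_t-u,\varphi_t\rangle\le B\|\varphi_t\|.\tag{11}$$
It implies $\|\varphi_j\|\ge|b|^2/B-B^2\tau$ throughout the window.

Under $\mathbb E_j$, the variable $b^\top g_j$ is an average of $m$ independent, identically distributed terms. Each has root mean square at least $\rho\|\varphi_j\|$. Each has mean $b^\top G_j$, where
$$|b^\top G_j|\le|b||G_t|+C\tau+B\|w_j-w_t\|.$$
A root mean square is at most the standard deviation plus the absolute mean. Applying this and then taking $[\cdot]$ gives
$$\frac\rho B|b|^2\le\sqrt m\,[b^\top(g_j-G_j)]+|b||G_t|+C\tau+B\Omega.\tag{12}$$

*Step 5: conclusion.* We have $[b^\top M_s]^2=\sum\alpha_j^2[b^\top(g_j-G_j)]^2$ and $\alpha_j\ge\alpha_t/2$. So some $j$ satisfies $[b^\top(g_j-G_j)]\le2[b^\top M_s]/v$. Insert this and (10) into (12), and absorb $|b||G_t|$ by Young's inequality:
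$$|b|^2\le C\Big(|G_t|^2+\tau+\delta+\frac{\kappa_\delta([D_s]+\zeta)+\Omega}v\Big).$$
Take expectations, and use (9) and $\mathbb E([D_s]+\zeta)\le2\sqrt{\mathcal E_s/\eta_s}$. ∎

*d) Proof of (2).* The bound is trivial if $\alpha>1/(2B)$. Otherwise, apply Lemma C.1 with $k=1$ and $\delta=\alpha/2$. Average over $t<T$, using (8), Jensen's inequality, and $|\nabla R_u(\theta_t)|^2\le2|G_t|^2+2|b_t|^2$. This gives
$$\frac1T\sum_{t<T}\mathbb E|\nabla R_u(\theta_t)|^2\le C\Big(\frac1{\alpha T}+\alpha+\frac\kappa\alpha\sqrt{\frac{S_{T+1}}{\eta T}}\Big).$$
By (7), the right-hand side is at most
$$C\Big(\alpha+\frac\kappa\alpha\sqrt{\frac1{\eta T}+\eta\sigma^2+\zeta^2}\Big).\tag{13}$$
Taking $u=w^*$ and $\zeta=0$ proves (2). ∎

*e) Proof of Theorem III.1(a).* Take $u=w^*$ and $\zeta=0$, and write $\beta_t=\min\{\alpha_t,\eta_t\}$. The hypotheses give $\eta_t^2\sigma^2=o(\lambda_t)$, so $S_T=o(\Lambda_T)$ by (7). Multiply (8) by the nonincreasing sequence $\beta_t$ and sum. Since $\beta_t^2\le\lambda_t$,
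$$\sum_{t<T}\lambda_t\mathbb E|G_t|^2\le B+C\sum_{t<T}\lambda_t\alpha_t+\sqrt{\Lambda_TS_T}=o(\Lambda_T).\tag{14}$$

Fix $\delta\in(0,1/(2B)]$ and discard the finitely many $t$ with $\alpha_t>\delta$. For the other indices, let
$$k_t=\lfloor\min\{\delta/\alpha_t,1/\eta_t\}\rfloor\ge1.$$
This sequence is nondecreasing, and $k_t\ge\delta/(2\max\{\alpha_t,\eta_t\})$. Consequently,
$$k_t\lambda_t\le\beta_t,\qquad\frac{\lambda_t}{k_t\alpha_t^2}\le\frac{2\eta_t}\delta.\tag{15}$$

We next discard a set of indices of bounded $\lambda$-mass. For $i\ge0$, consider those $t$ with $\alpha_t\in(2^{-i-1},2^{-i}]$ and $\alpha_{t+k_t}<\alpha_t/2$. If $t_0$ is the first, all of them lie in $[t_0,t_0+k_{t_0})$. Their mass is at most $k_{t_0}\lambda_{t_0}\le2^{-i}$, and the sum over $i$ is at most 2. The same argument applies to the indices with $\eta_{t+k_t}<\eta_t/2$. The indices with $t<T\le t+k_t$ also lie in one window, so their mass is at most 1.

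Lemma C.1 applies to every remaining $t<T$, with $\tau\le\delta$. By Cauchy–Schwarz and (15), the $\lambda$-weighted sum of its last term is at most
$$\kappa_\delta\sqrt{\Lambda_T}\bigg(\frac2\delta\sum_t\Big[\mathcal E_{t+k_t}+\eta_t\sum_{j=t}^{t+k_t-1}\mathcal E_j\Big]\bigg)^{1/2}.$$
The map $t\mapsto t+k_t$ is injective. For fixed $j$, the windows containing $j$ satisfy $\sum\eta_t\le k_{t_0}\eta_{t_0}\le1$, where $t_0$ starts the first such window. The display is therefore at most $2\kappa_\delta\sqrt{\Lambda_TS_T/\delta}=o(\Lambda_T)$. Combining this with (14),
$$\limsup_{T\to\infty}\frac1{\Lambda_T}\sum_{t<T}\lambda_t\mathbb E|\nabla R(\theta_t)|^2\le C\delta.$$
None of the estimates depends on the problem, and $\delta$ is arbitrary. ∎

*f) Proof of Corollary III.3.* The iterates $\theta_0,\dots,\theta_T$ lie in the ball $\Theta$ of radius $BT$ about $\theta_0$. With hats denoting empirical means, let $Z(\theta)$ be the sum of the four deviations
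$$
\begin{gathered}
\sup_{f\in\mathcal F}\big|\hat{\mathbb E}_{\rm tr}[w^*f(\ell_\theta)]-\mathbb E_{\rm te}f(\ell_\theta)\big|,\qquad\sup_{f\in\mathcal F}\big|\hat{\mathbb E}_{\rm v}f(\ell_\theta)-\mathbb E_{\rm te}f(\ell_\theta)\big|,\\
\big|\hat{\mathbb E}_{\rm tr}[w^*\nabla\ell_\theta]-\nabla R(\theta)\big|,\qquad\big|\hat{\mathbb E}_{\rm tr}w^*-1\big|.
\end{gathered}
$$
For fixed $\theta$, we have $\mathbb EZ(\theta)\le C/\sqrt n$. For the kernel class and the last two terms, this is the variance bound for means in a Hilbert space. For the Lipschitz class, write $f(\ell)=f(0)+\int_0^1f'(r)\mathbf 1\{\ell>r\}\,dr$ and use the scalar variance bound at each $r$.

The function $Z$ is $C$-Lipschitz in $\theta$. Replacing one example changes it by at most $C$ divided by the size of that sample. McDiarmid's inequality and a union bound over a $1/n$-net of $\Theta$, of size at most $(3BTn)^d$, give
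$$\mathbb E\zeta^2\le Cd\log(2Tn)/n,\qquad\text{where }\zeta:=\sup_\Theta Z.$$

Obtain $u$ from the values of $w^*$ on the training set by moving them in a common direction within $[\rho,B]$ until their mean is one. Then $u$ is feasible and $\hat{\mathbb E}_{\rm tr}|u-w^*|=|\hat{\mathbb E}_{\rm tr}w^*-1|$. Hence the empirical distance (5) at $u$ is at most $\zeta$ throughout $\Theta$, and so is $|\nabla R_u-\nabla R|$.

Since $h_t=D_tf^*(\ell_{\theta_t})$ and $\pm\psi/\kappa_\delta\in\mathcal F$, condition (6) holds given the data. Apply (13) conditionally, and then use Jensen's inequality. The additional term $C\mathbb E\zeta^2$ is absorbed when $d\log(2Tn)\le n$, and otherwise the claim is trivial. ∎

*g) Proof of Theorem III.5.* Take $u=w^*$ and $\delta=\alpha/2$. Inequality (7) still holds, since it uses only (D2) and Assumption B.3. Smoothness gives
$$\Big|\psi\big(\pi_t-\tfrac12\big)+\frac{g_t^\top\nabla\ell_{\theta_t}}{2B}\Big|\le C\alpha.$$
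So (D3) implies $|b_t^\top g_t|\le C(\kappa D_t+\alpha)$. The second moment of an average of $m$ independent copies is at least $1/m$ times that of one copy. By (11),
$$\mathbb E_t(b_t^\top g_t)^2\ge\frac{\rho^2|b_t|^4}{mB^2}.$$
Hence $\mathbb E|b_t|^2\le C(\kappa\sqrt{\mathbb ED_t^2}+\alpha)$. Finally, smoothness of $R$ gives
$$\mathbb E_tR(\theta_{t+1})\le R(\theta_t)-\tfrac\alpha2|\nabla R(\theta_t)|^2+\tfrac\alpha2|b_t|^2+C\alpha^2.$$
Average over $t<T$, and apply Jensen's inequality and (7). ∎

## Appendix D. Proofs of the Lower Bounds

*a) The problem.* Let $0<a\le\frac14$ and $0<s^2\le\min\{\frac14,\frac1{2B}\}$. We use the rescaled parameter $\vartheta=s\theta$, whose learning rate is $\gamma_t=s^2\alpha_t$, and start at $\vartheta_0=0$. Primes on risks denote derivatives in $\vartheta$. In this appendix, $C$ is independent of $a$, $s$, and the amplitude $\chi\in(0,1]$ introduced below.

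Let $z$ be uniform on the circle under $p_{\rm tr}$, and set
$$\ell=q(\vartheta)+a\cos(z-\vartheta),\qquad q(0)=\tfrac14,\qquad q'(r)=\operatorname{sign}(r)\min\{|r|,(1-|r|)_+\}.$$
Then $\frac14\le q\le\frac12$ and Assumption B.1 holds. Take $\psi$ from (D3) with $\delta=\frac12$, and define
$$\Phi(z)=\frac\chi a\int_0^z\psi(a\cos r)\,dr,\qquad w^*=1-\Phi,\qquad u_v(z)=w^*(z)+\Phi(z-v).$$
The function $\Phi$ is odd, and it is $2\pi$-periodic because $\psi$ is odd. Also $|\Phi|,|\Phi'|,|\Phi''|\le C\chi$. For small $\chi$, the functions $w^*$ and $u_v$ lie in $Q$ and have mean one. Note that $u_0=1=w_0$.

The function $u_\vartheta-w^*$ is odd about $\vartheta$, so it is orthogonal to every function of the loss at $\vartheta$. Its derivative $u'_v=\partial_vu_v$ satisfies $u'_\vartheta=-\frac\chi a\psi(\ell-q(\vartheta))$, which is such a function. Thus (D1)–(D3) give
$$\langle h_t,w_t-u_{\vartheta_t}\rangle=D_t^2,\qquad|\langle w_t-u_{\vartheta_t},u'_{\vartheta_t}\rangle|\le C\chi D_t/a.\tag{16}$$

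If $|\vartheta_t|\le a$, then $\vartheta_{t+1}$ is a convex combination of $\vartheta_t$ and the points $-a\sin(z_{t,i}-\vartheta_t)$. All iterates therefore remain in $[-a,a]$. On this interval,
$$R_w'(\vartheta)=\langle w,\vartheta+a\sin(z-\vartheta)\rangle,\qquad\mu:=\rho/2\le R_w''\le2B,$$
and the stochastic gradients are bounded by $2aB$.

The test gradient is $R'(\vartheta)=\vartheta-a\langle\Phi,\sin\rangle\cos\vartheta$. Integration by parts gives $\langle\Phi,\sin\rangle=\langle\Phi',\cos\rangle\ge\chi/4$. Hence $|R'(\vartheta)|\ge a\chi/8-|\vartheta|$, and
$$\mathbb E\vartheta_t^2\le(a\chi/16)^2\quad\Longrightarrow\quad\mathbb E|\nabla R(\theta_t)|^2\ge(sa\chi/16)^2.\tag{17}$$

*b) Tracking the wrong weights.*

**Lemma D.1.** *There is a constant $\chi>0$ such that the following holds for every sufficiently small constant $c_0>0$. Use exact WE gradients, let $a,s^2\le c_0$, and assume one of the following:*

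*(I) $\gamma_t/\eta_t$ is nonincreasing and at most 1, and $\sum_{t<T}\gamma_t^2\le c_0$;*

*(II) $\eta_t/\gamma_t$ is nonincreasing, $a\eta_0/\gamma_0\le c_0$, and $a^2\sum_{t<T}\eta_t\gamma_t\le c_0$.*

*Then $\mathbb E|\nabla R(\theta_t)|^2\ge(sa\chi/16)^2$ for all $t\le T$.*

*Proof.* *Step 1: distance to the weighted minimizer.* Let $\vartheta^*(w)$ be the unique zero of $R_w'$ in $[-a,a]$. Then $\vartheta^*(1)=0$ and $|\vartheta^*(w)-\vartheta^*(w')|\le(2a/\mu)\|w-w'\|$. Put $r_t=\vartheta_t-\vartheta^*(w_t)$.

The weights $w_{t+1}$ are determined before the mini-batch is drawn, and $\|w_{t+1}-w_t\|\le\eta_tD_t$. Thus
$$
\begin{aligned}
\mathbb E_tr_{t+1}^2&\le\big((1-\mu\gamma_t)|r_t|+Ca\eta_tD_t\big)^2+Ca^2\gamma_t^2\\
&\le(1-\mu\gamma_t)r_t^2+Ca^2\big(\gamma_t^2+\eta_t^2D_t^2/\gamma_t\big).
\end{aligned}
$$
Fix $T'\le T$, let sums run over $t<T'$, and put $H=\sum\eta_t\mathbb ED_t^2$. Since $r_0=0$, summation by parts shows that every nonincreasing sequence $\nu_t\ge0$ satisfies
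$$\sum\nu_t\gamma_t\mathbb Er_t^2\le Ca^2\sum\nu_t\big(\gamma_t^2+\eta_t^2\mathbb ED_t^2/\gamma_t\big).\tag{18}$$

*Step 2: a moving comparator.* Let $v_t\in[-a,a]$ be determined by the history before iteration $t$, with $v_0=0$. Write $V_t=\|w_t-u_{v_t}\|^2$ and $\Delta_t=v_{t+1}-v_t$. By nonexpansiveness and (16),
$$\|w_{t+1}-u_{v_t}\|^2\le V_t-\eta_tD_t^2+C\eta_tD_t|\vartheta_t-v_t|.$$
The function $v\mapsto\|w_{t+1}-u_v\|^2$ has second derivative at most $C$. Its first derivative at $v_t$ is $-2\langle w_{t+1}-u_{v_t},u'_{v_t}\rangle$. Replacing $w_{t+1}$ by $w_t$ changes this by at most $C\chi D_t$, and replacing $v_t$ by $\vartheta_t$ changes it by at most $C|\vartheta_t-v_t|$. So (16) and Taylor's theorem give
$$
\begin{aligned}
\mathbb E_tV_{t+1}\le V_t-\tfrac34\eta_tD_t^2+C\Big[&\eta_t(\vartheta_t-v_t)^2+\mathbb E_t\Delta_t^2\\
&+\Big(\frac{\chi D_t}a+|\vartheta_t-v_t|\Big)|\mathbb E_t\Delta_t|\Big].
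\end{aligned}\tag{19}
$$

*Step 3: case (I).* Choose $v_t=\vartheta_t$. Then $|\mathbb E_t\Delta_t|\le2B\gamma_t|r_t|$ and $\Delta_t^2\le C\gamma_t^2$. By Young's inequality, (19) becomes
$$\mathbb E_tV_{t+1}\le V_t-\tfrac12\eta_tD_t^2+C\gamma_t^2+C\frac{\chi^2\gamma_t^2}{a^2\eta_t}r_t^2.$$
Sum, and apply (18) with $\nu_t=\gamma_t/\eta_t$. Since $V_0=0$,
$$\mathbb EV_{T'}\le-\big(\tfrac12-C\chi^2\big)H+C\sum\gamma_t^2.$$

*Step 4: case (II).* Choose $v_t=\vartheta^*(w_t)$. Then $|\Delta_t|\le Ca\eta_tD_t$, and (19) becomes
$$\mathbb E_tV_{t+1}\le V_t-\big(\tfrac34-C\chi-Ca\big)\eta_tD_t^2+C\eta_tr_t^2.$$
Sum, and apply (18) with $\nu_t=\eta_t/\gamma_t$:
$$\mathbb EV_{T'}\le-\big(\tfrac34-C\chi-Ca-Ca^2\nu_0^2\big)H+Ca^2\sum\eta_t\gamma_t.$$

*Step 5: conclusion.* Fix $\chi$ small, and then take $c_0$ small. In both cases the coefficient of $H$ is negative, so $\mathbb EV_t\le Cc_0$ for all $t\le T$. Since $\|u_{v_t}-1\|\le Ca$, we obtain $\mathbb E\|w_t-1\|^2\le Cc_0$.

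We also have $|R_w'(\vartheta)-\vartheta|\le2a\|w-1\|$, which gives
$$\mathbb E_t\vartheta_{t+1}^2\le(1-\gamma_t)\vartheta_t^2+4a^2\gamma_t\|w_t-1\|^2+Ca^2\gamma_t^2.$$
As $\gamma_t\le c_0$, induction yields $\mathbb E\vartheta_t^2\le Ca^2c_0$ for $t\le T$. For $c_0$ small relative to $\chi^2$, implication (17) applies. ∎

*c) Proof of Theorem III.1(b).* If $\alpha_t/\eta_t$ is nonincreasing, then $\sum_t\lambda_t<\infty$ implies $\sum_t\alpha_t^2<\infty$. Take $a=c_0$, and take $s$ so small that (I) holds for every $T$.

If $\eta_t/\alpha_t$ is nonincreasing, then $\sum_t\alpha_t\eta_t<\infty$. Take $s^2=c_0$, and take $a$ so small that (II) holds for every $T$. In either case, Lemma D.1 proves the claim. ∎

*d) Proof of (3).* Take $a=c_0$ and $s^2=\min\{c_0,\sqrt{c_0}/(\alpha\sqrt T)\}$, so that $T\gamma^2\le c_0$. Condition (I) holds if $\gamma\le\eta$, and condition (II) holds otherwise. Hence
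$$\mathrm{Err}_T\ge c\min\{1,1/(\alpha\sqrt T)\}.$$
If $T<4/(c_0\alpha)$, this lower bound is a constant and (3) follows.

Otherwise, consider also the problem with no shift, $\chi=0$, and with $a=s^2=c_0$. Here $w_t\equiv1$ by (D2), and $R'(\vartheta)=\vartheta$. For $t\ge1/\gamma$,
$$\mathbb E\vartheta_t^2=\frac{a^2\gamma^2}{2m}\sum_{j<t}(1-\gamma)^{2j}\ge\frac{a^2\gamma}{8m}.$$
This covers at least half of the indices $t<T$, so $\mathrm{Err}_T\ge c\alpha$. The worse of the two problems satisfies (3). ∎

*e) Proof of Proposition III.4.* Use the problem of part a), with $\chi$ from Lemma D.1 and $a=s^2=c_0$.

For (a), condition on the past, the current loss values, and the assigned weights. By the reflection symmetry, each $\sin(z_{t,i}-\vartheta_t)$ still has mean zero. Therefore
$$\mathbb E\vartheta_{t+1}^2\le(1-\rho\gamma_t)\mathbb E\vartheta_t^2+a^2B^2\gamma_t^2.$$
By induction, $\mathbb E\vartheta_t^2\le a^2B^2c_0/\rho$ for all $t$, and (17) applies when $c_0$ is small.

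For (b), at $(\vartheta,w)=(0,1)$ we have $R_w'(0)=0$. Since $u_0=1$, equation (16) gives $D=0$, and hence $h=0$. The initial state is thus a fixed point, and its test gradient has magnitude at least $sa\chi/8$. ∎
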